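# BUNDLE-BASED DECOMPOSITION: SHARP WORST-CASE BOUNDS ON BUNDLE SIZE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bundle-based decomposition recovers a primal point by averaging the subproblem solutions obtained at $k$ price vectors, with the same weights in every block. We determine how nearly feasible this point can be made. Consider convex problems with bounded blocks of at most $b$ variables, a Slater condition, and a set of attainable resource vectors of diameter at most one. The numbers of blocks and of linking constraints are unrestricted. For the best prices and weights, the worst problem, and the worst choice among tied subproblem solutions, the infeasibility is
$$\min\{b,k\}^{-1/2}\,\big(b/(b+1)\big)^k$$
up to absolute constant factors. The lower bound comes from linear programs, and applies to every method that averages basic solutions in this way. The upper bound asserts that suitable prices exist; it is not an algorithm for finding them. If each block may use its own weights, then $b+1$ suitable prices give any desired accuracy. We also show that vertex generated polytopes are closed neither under Minkowski addition nor under projection.

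**Keywords:** Decomposition, bundle method, primal recovery, lower bound, Minkowski sum, approximate Carathéodory theorem.

**AMS subject classification:** 90C25, 52A27.

## 1. Introduction.

Bundle-based decomposition (BBD) treats the problem
$$\text{minimize } \sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^n A_ix_i=a, \tag{1.1}$$
in which $f_i$ is a closed proper convex function on $\mathbb R^{n_i}$ and $A_i:\mathbb R^{n_i}\to\mathbb R^m$ is linear. It sends price vectors $p_1,\dots,p_k$ to the blocks, collects their optimal responses, and stops when a convex combination of the responses passes a test with two tolerances. Robinson [9] proved that, under a Slater condition and a bounded-level-set condition, the output approaches the solution set as the tolerances tend to zero. His theorem gives no information about $k$, and its proof does not use the division into blocks.

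We ask how far that theorem could be strengthened by any rule for choosing prices and weights. The answer depends on a bound $b$ for the block dimensions $n_i$. In the worst case over problems with bounded blocks, no rule does better than linear convergence with ratio $b/(b+1)$. Under the Slater condition, prices attaining this ratio always exist, whatever $m$ and $n$ may be.

The question amounts to approximating a point of a Minkowski sum $K=K_1+\dots+K_n$ by a combination of a few extreme points of $K$. Carathéodory's theorem uses $m+1$ points. Maurey's sampling argument [8] gives an error of order $k^{-1/2}$, which is optimal for general sets; see Mirrokni, Paes Leme, Vladu, and Wong [7]. The Shapley–Folkman theorem and its relatives [3, 5] do use the summands. However, they concern arbitrary sums of extreme points of the $K_i$, which need not be responses to a single price.

The closest earlier work is that of Artstein-Avidan, Falah, and Slomka [1]. Building on Schneider [11], they study polytopes satisfying $K=\lambda\operatorname{ext}K+(1-\lambda)K$, and call $K$ *vertex generated* if this holds with $\lambda=1/2$. They prove that zonotopes are vertex generated, which is the geometric content of our upper bound when $b=1$. Our Theorem 3.1 adapts their argument to all $b$. The main new results are the matching lower bound (Theorem 4.2) and an exact Carathéodory theorem for sums, which needs only $b+1$ extreme points (Theorem 3.4). Example 3.3 answers negatively the question in [1] whether vertex generation is preserved by sums and projections.

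Section 2 formulates the problem and reduces the upper bounds to geometry. Section 3 contains the geometric results, and Section 4 the lower bound. Section 5 combines them into statements about BBD.

## 2. The stopping test and lexicographic prices.

All norms are Euclidean unless marked otherwise, and $B$ is the unit ball. Write $x=(x_1,\dots,x_n)$, $f(x)=\sum f_i(x_i)$, and $Ax=\sum A_ix_i$. For positive integers $m$ and $b$, let $\mathcal P(m,b)$ be the class of problems (1.1), with at most $m$ linking constraints and any number of blocks, such that
$$n_i\le b,\qquad \operatorname{dom}f_i\text{ is bounded},\qquad a\in\operatorname{int}A(\operatorname{dom}f),\qquad \operatorname{diam}A(\operatorname{dom}f)\le1. \tag{2.1}$$
The last requirement only fixes the scale. These problems satisfy both hypotheses of [9, Theorem 4.1].

At the price $p$, block $i$ minimizes $f_i(x_i)-\langle p,A_ix_i\rangle$. Its solution set $X_i(p)$ is nonempty, compact, and convex. The function $\varphi_i(p):=f_i^*(A_i^*p)$ is finite and convex, and $\partial\varphi_i(p)=A_iX_i(p)$ by [10, Theorems 23.5 and 23.9]. The dual objective is $g(p)=\langle p,a\rangle-\sum\varphi_i(p)$.

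A *bundle of size $k$* consists of prices $p_1,\dots,p_k$ and responses $x_{ji}\in X_i(p_j)$. Put
$$d_j=a-\sum_iA_ix_{ji},\qquad \epsilon_j=g(p_j)-g(p_k)-\langle p_j-p_k,d_j\rangle .$$
The stopping test of [9] asks for *weights*, that is, numbers $\lambda_j\ge0$ with sum one, satisfying
$$\Big\|\sum_j\lambda_jd_j\Big\|\le\delta,\qquad \sum_j\lambda_j\epsilon_j\le\epsilon. \tag{2.2}$$
The output is $\hat p=p_k$ together with
$$\hat x_i=\sum_j\lambda_jx_{ji},\qquad i=1,\dots,n. \tag{2.3}$$
By [9, Proposition 2.1], it satisfies the perturbed $\epsilon$-first-order conditions
$$A^*\hat p\in\partial_\epsilon f(\hat x),\qquad \|A\hat x-a\|\le\delta. \tag{2.4}$$

A convention about ties is necessary. At an optimal price, a primal solution is itself a possible response, but a subproblem solver cannot be expected to select it. The simplex method, for instance, returns a basic solution.

For a given problem, therefore, let $\delta_k$ be the infimum of the numbers $\delta$ with the following property: for every $\epsilon>0$ there are $k$ prices and weights for which (2.2) holds, *whichever optimal responses are returned*. Our objective is to estimate
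$$E(m,b,k):=\sup_{\mathcal P(m,b)}\delta_k .$$

The Slater condition in (2.1) ensures that $g$ has a maximizer $\bar p$. Set
$$K_i:=\partial\varphi_i(\bar p),\qquad K:=K_1+\dots+K_n. \tag{2.5}$$
Then $\dim K_i\le b$ and $\operatorname{diam}K\le1$, and optimality of $\bar p$ gives $a\in K$.

For a nonempty compact convex set $C\subset\mathbb R^m$, let $C[q]$ be the face on which $\langle q,\cdot\rangle$ is largest. For a list $\pi=(q_1,\dots,q_r)$, put $C[\pi]=C[q_1]\cdots[q_r]$. One has
$$\Big(\sum_i t_iC_i\Big)[\pi]=\sum_i t_i\,C_i[\pi]\qquad(t_i\ge0). \tag{2.6}$$
Call $\pi$ *complete* if its members span $\mathbb R^m$. In that case $C[\pi]$ consists of one extreme point, with which we identify it. Every extreme point arises in this way, as one sees by passing repeatedly to a proper exposed face containing it.

The next proposition shows that a single price can imitate a list in all blocks at once.

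**PROPOSITION 2.1.** *Let $\varphi_1,\dots,\varphi_n$ be finite convex functions on $\mathbb R^m$, let $\bar p\in\mathbb R^m$, and put $K_i=\partial\varphi_i(\bar p)$. For each list $\pi$ and each $\theta>0$ there is $p\in\bar p+\theta B$ with*
$$\partial\varphi_i(p)\subset K_i[\pi]+\theta B,\qquad i=1,\dots,n.$$
*If the $\varphi_i$ are polyhedral, one can arrange that $\partial\varphi_i(p)=K_i[\pi]$.*

PROOF: First let $\pi=(q)$, and take $y_t\in\partial\varphi_i(\bar p+tq)$. As $t\downarrow0$ these vectors remain bounded, and their cluster points lie in $K_i$. Monotonicity gives $\langle q,y_t-y\rangle\ge0$ for all $y\in K_i$, so the cluster points lie in $K_i[q]$. Hence $p=\bar p+tq$ works for all small $t>0$. If $\varphi_i$ is a maximum of finitely many affine functions, then for small $t$ those active at $\bar p+tq$ are the ones active at $\bar p$ that have the largest slope along $q$. This gives equality.

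Now let $\pi=(q_1,\pi')$ and use induction on the length. Recall that the subdifferential at $q$ of the support function of $C$ is $C[q]$. The induction hypothesis, applied at the origin to the support functions of the sets $K_i[q_1]$, gives $q'$ with
$$K_i[q_1][q']\subset K_i[\pi]+(\theta/3)B .$$
The one-vector case, applied at $q_1$ to the support functions of the $K_i$, gives $q$ with
$$K_i[q]\subset K_i[q_1][q']+(\theta/3)B .$$
Finally, apply the one-vector case to the $\varphi_i$ at $\bar p$, with the vector $q$ and tolerance $\theta/3$. In the polyhedral case each of the three steps gives an equality with no error term. ■

**PROPOSITION 2.2.** *Consider a problem in $\mathcal P(m,b)$, and define $K$ by (2.5). Let $v_1,\dots,v_k$ be extreme points of $K$ and let $\lambda_1,\dots,\lambda_k$ be weights. If $\epsilon>0$ and $\delta>\|a-\sum\lambda_jv_j\|$, then there are $k$ prices for which (2.2) holds with these weights, whichever responses are returned.*

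PROOF: Write $v_j=K[\pi_j]$ with $\pi_j$ complete, and choose $p_j$ by Proposition 2.1. By (2.6), every response satisfies $\|d_j-(a-v_j)\|\le n\theta$. By (2.1), all supergradients of $g$ have norm at most one, so $\epsilon_j\le2\|p_j-p_k\|\le4\theta$. Now take $\theta$ small. ■

## 3. Extreme points of sums of low-dimensional sets.

Throughout this section $K_1,\dots,K_n$ are nonempty compact convex subsets of $\mathbb R^m$, each of dimension at most $b$, and $K$ is their sum.

The first theorem uses the induction over faces in [1, Lemma 5.1 and Remark 5.2]. We combine it with the classical Minkowski–Radon bound on asymmetry, applied to each summand separately.

**THEOREM 3.1.** *If $0\le\lambda\le1/(b+1)$, then $K=\lambda\operatorname{ext}K+(1-\lambda)K$.*

PROOF: Consider the compact convex sets $(y+bK_i)/(b+1)$, for $y\in K_i$. Any $b+1$ of them contain the average of the corresponding points $y$. By Helly's theorem in the affine hull of $K_i$, all of them contain some point $o_i$. Put $o=\sum o_i$. Summing, and using convexity, we obtain
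$$o\in\frac{y+bK}{b+1}\subset\lambda y+(1-\lambda)K\qquad\text{for every }y\in K. \tag{3.1}$$

We now use induction on $\dim K$, the case of a point being trivial. Any $a\in K$ lies on a segment joining $o$ to a relative boundary point $z$. That point belongs to a face $K[q]$ of lower dimension. By (2.6), this face is again a sum of sets of dimension at most $b$. Hence $z\in\lambda v+(1-\lambda)K$ for some extreme point $v$ of $K[q]$, which is also extreme in $K$. By (3.1) the convex set $\lambda v+(1-\lambda)K$ contains $o$ as well, so it contains $a$. The reverse inclusion is clear. ■

For weights $\lambda_1,\dots,\lambda_k$ we write
$$R_j:=\lambda_j+\dots+\lambda_k,\qquad R_{k+1}:=0 .$$

**COROLLARY 3.2.** *Let $a\in K$ and $0\le r<k$. Suppose that the weights are positive and that $(b+1)\lambda_j\le R_j$ for $j\le r$. Then there are extreme points $v_1,\dots,v_k$ of $K$ with*
$$\Big\|a-\sum_j\lambda_jv_j\Big\|\le\Big(\frac12\sum_{j>r}\lambda_j^2\Big)^{1/2}\operatorname{diam}K .$$

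PROOF: Put $a_1=a$. For $j=1,\dots,r$, Theorem 3.1 with $\lambda=\lambda_j/R_j$ gives $v_j\in\operatorname{ext}K$ and $a_{j+1}\in K$ such that
$$R_ja_j=\lambda_jv_j+R_{j+1}a_{j+1}.$$
Following Maurey [8], choose $v_{r+1},\dots,v_k$ independently from a finitely supported distribution on $\operatorname{ext}K$ with mean $a_{r+1}$. Then $a-\sum_j\lambda_jv_j=\sum_{j>r}\lambda_j(a_{r+1}-v_j)$. The variance of the distribution is half the mean squared distance between two independent samples, so it is at most $\frac12(\operatorname{diam}K)^2$. The square of the required inequality therefore holds in expectation, and hence for some outcome. ■

One might hope to replace $1/(b+1)$ in Theorem 3.1 by any $\lambda$ that works for each summand. By [1, Theorem 1.2], this is legitimate for the sum of a polytope and a segment. It fails for two pentagons.

**EXAMPLE 3.3.** *There are vertex generated polygons $P$ and $Q$ whose sum is a polygon that is not vertex generated. There is also a vertex generated four-dimensional polytope with a projection that is not vertex generated.*

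PROOF: We work in parallel planes of $\mathbb R^3$. Let $T=\operatorname{conv}\{2e_1,2e_2,2e_3\}$, and put
$$P=T+[2e_1,\,e_2+e_3],\qquad Q=T+[2e_2,\,e_1+e_3].$$
These polygons are congruent. In the coordinates $u=(y_2-y_3)/2$ and $h=(y_1-2)/2$,
$$P=\{(u,h): |u|\le1,\ -1\le h\le1-|u|\},$$
with vertices $(0,1)$, $(\pm1,0)$, and $(\pm1,-1)$. Given $(u,h)\in P$, we need a vertex $v$ with $2(u,h)-v\in P$. By symmetry assume $u\ge0$. Take $v=(1,-1)$ if $h\le-1/2$, take $v=(0,1)$ if $h\ge0$ and $u\le1/2$, and take $v=(1,0)$ otherwise. Substitution verifies each case.

By (2.6), the vertices of $P+Q$ are
$$(6,2,0),\ (7,0,1),\ (2,6,0),\ (0,7,1),\ (3,0,5),\ (0,3,5),\ (1,1,6).$$
Each has $v_1\ge6$, $v_2\ge6$, or $v_3\ge5$. The point
$$a=\tfrac8{17}(6,6,5)=\tfrac{31}{51}(4,4,0)+\tfrac{20}{51}(1,1,6)$$
belongs to $P+Q$. Since $P+Q$ lies in the nonnegative orthant, the relation $a\in\lambda v+(1-\lambda)(P+Q)$, with $v$ a vertex and $\lambda\in[0,1]$, forces $\lambda\le8/17<1/2$.

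Finally, $P\times Q$ is vertex generated. Its orthogonal projection on the diagonal of $\mathbb R^3\times\mathbb R^3$ is affinely equivalent to $P+Q$. ■

In Corollary 3.2 all summands share both the lists and the weights. If they share only the lists, the representation can be made exact with a number of terms that is independent of $m$ and $n$.

**THEOREM 3.4.** *For every $a\in K$ there are complete lists $\pi_0,\dots,\pi_b$ such that*
$$a\in\sum_{i=1}^n\operatorname{conv}\{K_i[\pi_0],\dots,K_i[\pi_b]\}.$$

PROOF: We use induction on $b$. The case $b=0$ is trivial, so let $b\ge1$. Passing repeatedly to proper exposed faces containing $a$, we find a possibly empty list $\sigma$ with $a\in\operatorname{ri}K[\sigma]$. We can replace $K_i$ by $K_i[\sigma]$ and afterwards prefix $\sigma$ to every list. Thus we may assume that $a\in\operatorname{ri}K$.

Let $\pi_0$ be any complete list, and put $v_i=K_i[\pi_0]$. Define the pyramids
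$$C_i=\{(v_i+t(z-v_i),\,t): z\in K_i,\ 0\le t\le1\}\subset\mathbb R^{m+1}.$$
Their sum $C$ is compact and convex, and it projects onto $K$. The function $h(y)=\min\{t:(y,t)\in C\}$ is finite and convex on $K$, so it has a subgradient $q$ at $a$ [10, Theorem 23.4]. Thus $(a,h(a))$ maximizes $\langle q,y\rangle-t$ on $C$. Write
$$(a,h(a))=\sum_i\big(v_i+t_i(z_i-v_i),\,t_i\big),\qquad z_i\in K_i,\quad t_i\in[0,1].$$
Each term maximizes the same linear function on $C_i$. In other words, $(z_i,t_i)$ maximizes $t(\langle q,z-v_i\rangle-1)$ on $K_i\times[0,1]$.

Suppose that $t_i>0$. Varying $z$ shows that $z_i\in K_i[q]$, and comparison with $t=0$ shows that $\langle q,z_i-v_i\rangle\ge1$. Hence $\langle q,\cdot\rangle$ is not constant on $K_i$, and $\dim K_i[q]\le b-1$.

It follows that all the sets $K_i':=t_iK_i[q]$ have dimension at most $b-1$, including those with $t_i=0$. Their sum contains $a':=\sum t_iz_i$. By induction there are complete lists $\pi_1',\dots,\pi_b'$ such that, with $\pi_j=(q,\pi_j')$,
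$$a'\in\sum_it_i\operatorname{conv}\{K_i[\pi_1],\dots,K_i[\pi_b]\}.$$
Since $a=\sum(1-t_i)v_i+a'$, the theorem follows. ■

## 4. A lower bound for common weights.

From now on put $\rho=b/(b+1)$. Corollary 3.2 incurs no error as long as $b\lambda_j\le R_{j+1}$. This condition allows the remaining weight to shrink by the factor $\rho$ at each step, and no faster. We show that the condition is essentially necessary. For $b=1$ the underlying observation is Kakeya's [4]: a term that exceeds the sum of its successors creates a gap in the set of subsums.

Let $\Delta=\operatorname{conv}\{0,e_1,\dots,e_b\}\subset\mathbb R^b$ and $\mathbf 1=(1,\dots,1)$.

**PROPOSITION 4.1.** *Let $\lambda_1\ge\dots\ge\lambda_k$ be weights, let $0\le\alpha<\beta$, and put $s=(\alpha+\beta)/2$. Suppose that $\lambda_j\ge\beta$ and $R_{j+1}\le b\alpha$ for some $j$. Then for all vertices $u_1,\dots,u_k$ of $\Delta$,*
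$$\Big\|\sum_h\lambda_hu_h-s\mathbf 1\Big\|\ge\sqrt b\,\frac{(\beta-\alpha)^2}{2(\alpha+\beta)} .$$

PROOF: Write $\beta=(1+\theta)s$ and $\alpha=(1-\theta)s$, where $0<\theta\le1$. Put $y=\sum\lambda_hu_h$, and let $c$ be the number of coordinates in which at least one of $u_1,\dots,u_j$ equals one. Each of these coordinates of $y$ exceeds $s$ by at least $\theta s$. The other $b-c$ coordinates have sum at most $R_{j+1}\le(1-\theta)bs$. Therefore
$$\|y-s\mathbf 1\|_1\ge c\theta s+s\max\{\theta b-c,0\}\ge\theta^2bs .$$
Dividing by $\sqrt b$ gives the result. ■

A single simplex thus detects a violation of the condition at one scale. We use many simplices, tuned to different scales. Their sizes must be square summable, and the scales must be close enough that undetected violations have only a small cumulative effect. The parameter $H$ below trades this effect against the number of constraints.

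**THEOREM 4.2.** *Let $k\ge b\ge1$ be integers and let $H\ge1$. There is a linear program satisfying (2.1), with at most $52Hk$ linking constraints and a unique solution $\bar x$, that has the following property. For any $k$ prices, any basic (that is, vertex) responses, and any weights, the point (2.3) satisfies*
$$\|\hat x-\bar x\|=\|A\hat x-a\|\ge2^{-22}\,e^{-63k/(bH)}\,\frac{\rho^k}{\sqrt b}. \tag{4.1}$$

PROOF: Put
$$\gamma=1+1/H,\qquad \mu=\gamma^6/b,\qquad \omega=(1+\mu)^{1/3}.$$
Define $z_0=0$ and $z_i=\gamma z_{i-1}+1$. Then $z_i=H(\gamma^i-1)$, $z_i-z_{i-1}\ge1$, and $z_i\ge i$. Let $n$ be the least integer with $z_{n-1}\ge16\omega^k$, and put $\tau=1/(bz_n^3)$. For $i=1,\dots,n$ set
$$\alpha_i=\tau z_{i-1}^3,\qquad \beta_i=\tau z_i^3,\qquad s_i=\frac{\alpha_i+\beta_i}2,\qquad w_i=\frac1{2i}.$$

Let $f_i$ be the indicator function of $w_i\Delta$, let $A$ be the identity on $\mathbb R^{bn}$, and let $a=(w_1s_1\mathbf 1,\dots,w_ns_n\mathbf 1)$. Since $0<bs_i<b\beta_n=1$, the Slater condition holds. The squared diameter of $\operatorname{dom}f$ is at most $2\sum w_i^2<1$. Thus (2.1) holds, and $\bar x=a$.

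We first count the constraints. Minimality of $n$ gives
$$\gamma^{n-2}=1+z_{n-2}/H<17\omega^k.$$
Since $\ln\gamma\ge1/(2H)$ and $\ln\omega\le\mu/3<22/b$, we obtain
$$n<2+2H(3+22k/b)\le52Hk/b .$$
Hence $bn\le52Hk$.

Now take any weights, and renumber them in nonincreasing order. We claim that
$$\lambda_j\ge\beta_i\quad\text{and}\quad R_{j+1}\le b\alpha_i\qquad\text{for some }i\le n\text{ and }j\le k. \tag{4.2}$$
Suppose not, and put $\xi_j=(R_j/(b\tau))^{1/3}$, so that $\xi_1=z_n$ and $\xi_{k+1}=0$.

Consider any $j\le k$ with $\xi_{j+1}\le z_{n-1}$, and let $i\ge1$ be the least index with $\xi_{j+1}\le z_{i-1}$. Then $i\le n$ and $R_{j+1}\le b\alpha_i$, so by supposition $\lambda_j<\tau z_i^3$. Moreover,
$$z_i\le\gamma^2(\xi_{j+1}+2).$$
This is clear for $i=1$. For $i\ge2$ it follows from $z_{i-2}<\xi_{j+1}$ and $z_i=\gamma^2z_{i-2}+\gamma+1$.

With $Y=\max\{\xi_{j+1},2\}$, we deduce that
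$$\begin{aligned}
\xi_j^3=\xi_{j+1}^3+\frac{\lambda_j}{b\tau}
&\le Y^3+\mu(Y+2)^3\\
&\le\omega^3Y^3+14\mu Y^2\\
&\le\big(\omega Y+14(\omega-1)\big)^3 .
\end{aligned}$$
The second inequality uses $Y\ge2$, and the third uses $3\omega^2(\omega-1)\ge\omega^3-1=\mu$. Consequently, whenever $\xi_{j+1}\le z_{n-1}$,
$$\max\{\xi_j,2\}+14\le\omega\big(\max\{\xi_{j+1},2\}+14\big). \tag{4.3}$$

Descending induction from $j=k+1$ now gives
$$\max\{\xi_j,2\}+14\le16\omega^{k+1-j},\qquad j=k+1,\dots,1 .$$
Indeed, at each step the bound already obtained yields $\xi_{j+1}\le16\omega^k\le z_{n-1}$, so that (4.3) applies. For $j=1$ we get $z_n\le16\omega^k\le z_{n-1}$, which is false. This proves (4.2).

Take $i$ and $j$ as in (4.2). We have $\beta_i-\alpha_i\ge\tau z_i^2$ and $\alpha_i+\beta_i\le2\tau z_i^3$. Proposition 4.1, applied to block $i$, gives
$$\|\hat x-a\|\ge w_i\,\frac{\sqrt b\,\tau z_i}4\ge\frac{\sqrt b\,\tau}8=\frac1{8\sqrt b\,z_n^3}.$$
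Here $z_n\le4z_{n-2}+3\le67\omega^k$, and $8\cdot67^3<2^{22}$. Finally, $\gamma^6\le1+63/H$, so
$$\omega^3=1+\mu\le\rho^{-1}e^{63/(bH)}.$$
These estimates give (4.1). ■

The proof uses nothing about the prices or about $\epsilon$. The bound therefore applies to adaptive and randomized rules, even if they know the problem completely. Nor can it be avoided by compressing old responses into convex combinations with common weights, provided that $k$ counts the original responses.

## 5. Application: the size of a bundle.

We can now determine the best rate of convergence that the recovery formula (2.3) permits.

**THEOREM 5.1.** *Let $m,b,k$ be positive integers, and put $\ell=\min\{b,k\}$. Then*
$$E(m,b,k)\le\frac2{\sqrt\ell}\Big(\frac b{b+1}\Big)^k .$$
*If $m\ge3276\,k^2/\ell$, then also*
$$E(m,b,k)\ge\frac{2^{-25}}{\sqrt\ell}\Big(\frac b{b+1}\Big)^k .$$

PROOF: Put $r=k-\ell$. Take $\lambda_j=\rho^{j-1}/(b+1)$ for $j\le r$, and $\lambda_j=\rho^r/\ell$ for $j>r$. Then $R_j=(b+1)\lambda_j$ for $j\le r$. Corollary 3.2 and Proposition 2.2 give
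$$E(m,b,k)\le\frac{\rho^{k-\ell}}{\sqrt{2\ell}}. \tag{5.1}$$
Since $\rho^{-\ell}\le e<2\sqrt2$, the upper bound follows.

For the lower bound, apply Theorem 4.2 with block dimension $\ell$ and $H=63k/\ell$. A basic response exists at every price, so
$$E(m,b,k)\ge2^{-22}e^{-1}\ell^{-1/2}\big(\ell/(\ell+1)\big)^k.$$
The last factor equals $\rho^k$ if $\ell=b$, and it is at least $e^{-1}$ if $\ell=k$. As $e^2<8$, the result follows. ■

When the number of linking constraints is limited, the required bundle size can still be found up to a constant factor. Let $\kappa(m,b,\delta)$ be the least $k$ with $E(m,b,k)<\delta$.

**THEOREM 5.2.** *There is an absolute constant $c>0$ such that, for all $m,b\ge1$ and $0<\delta\le1$,*
$$cM\le\kappa(m,b,\delta)\le4M,\qquad\text{where}\quad M=\min\Big\{m,\ \frac1{\delta^2},\ b\ln\Big(2+\frac1{b\delta^2}\Big)\Big\}.$$

PROOF: Put $\Lambda=\ln(2+1/(b\delta^2))$. Carathéodory's theorem and Proposition 2.2 give $E(m,b,m+1)=0$, so $\kappa\le2m$. Corollary 3.2, with $r=0$ and equal weights, gives $E(m,b,k)\le(2k)^{-1/2}$, so $\kappa\le\lceil\delta^{-2}\rceil\le2\delta^{-2}$. For $r=\lceil b\Lambda\rceil$ we have
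$$\rho^r\le e^{-r/(2b)}\le e^{-\Lambda/2}<\delta\sqrt b.$$
Thus (5.1) gives $\kappa\le b+r\le4b\Lambda$, where we used $\Lambda>2/3$.

For the lower bound, let $k=\kappa$ and $\ell=\min\{b,k\}$. If $m<52k$, then $k>M/52$. Otherwise Theorem 4.2, with block dimension $\ell$ and $H=1$, gives
$$\delta>E(m,b,k)\ge2^{-22}e^{-64k/\ell}\ell^{-1/2}.$$
If $k\le b$, this implies $k>2^{-44}e^{-128}\delta^{-2}$. If $k>b$, it implies
$$\Lambda\le\ln\big(2+2^{44}e^{128k/b}\big)\le160k/b.$$
In every case $k\ge cM$. ■

Equal weights are the simplest form of ergodic primal recovery [6]. For them, the same tools determine the worst case within a factor of two.

**COROLLARY 5.3.** *Define $E_{\rm eq}$ in the same way as $E$, but with all weights required to equal $1/k$. If $m\ge\ell=\min\{b,k\}$, then*
$$\frac{\sqrt{\ell/2}}{2k}\le E_{\rm eq}(m,b,k)\le\frac{\sqrt{\ell/2}}k .$$

PROOF: For the upper bound, use Corollary 3.2 with $r=k-\ell$, followed by Proposition 2.2. For the lower bound, let $f$ be the indicator of $\Delta/\sqrt2$ in dimension $\ell$, with $A=I$ and $a=\mathbf 1/(2\sqrt2\,k)$. Then apply Proposition 4.1 with $\alpha=0$, $\beta=1/k$, and $j=k$. ■

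Our last result shows that the dependence of the bundle size on $\delta$ is caused by the common weights in (2.3). It disappears if each block has its own weights, as in the master program of Dantzig and Wolfe [2], even though all blocks still receive the same prices.

**THEOREM 5.4.** *Consider a problem in $\mathcal P(m,b)$, and let $\delta,\epsilon>0$. There are prices $p_0,\dots,p_b$, and weights $\lambda_{0i},\dots,\lambda_{bi}$ for each block $i$, such that*
$$\hat p=p_b,\qquad \hat x_i=\sum_{j=0}^b\lambda_{ji}x_{ji}$$
*satisfy (2.4) for every choice of responses $x_{ji}\in X_i(p_j)$. If the $f_i$ are polyhedral, one can arrange that $\hat x$ solves (1.1) exactly. For $m\ge b$, the number $b+1$ cannot be reduced.*

PROOF: Apply Theorem 3.4 to the sets (2.5), obtaining complete lists and weights with
$$a=\sum_i\sum_j\lambda_{ji}K_i[\pi_j].$$
Choose $p_j\in\bar p+\theta B$ by Proposition 2.1. Then $\|A\hat x-a\|\le n\theta$.

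For any $p$, convexity of $f_i$ and optimality of the responses give
$$0\le f_i(\hat x_i)+\varphi_i(p)-\langle p,A_i\hat x_i\rangle\le\sum_j\lambda_{ji}\big[\varphi_i(p)-\varphi_i(p_j)-\langle p-p_j,A_ix_{ji}\rangle\big]. \tag{5.2}$$
For $p=\hat p$ the right side tends to zero with $\theta$, uniformly over the responses. Summing over $i$, we find that $f(\hat x)+f^*(A^*\hat p)-\langle A^*\hat p,\hat x\rangle\le\epsilon$ when $\theta$ is small. This proves (2.4).

In the polyhedral case we can arrange that $A_ix_{ji}=K_i[\pi_j]$, so that $A\hat x=a$. The vector $A_ix_{ji}$ is then a subgradient of $\varphi_i$ at both $p_j$ and $\bar p$. Hence every bracket in (5.2) vanishes for $p=\bar p$, and $\hat x_i\in X_i(\bar p)$ for each $i$. Thus $\hat x$ is feasible and minimizes the Lagrangian, so it is optimal.

Finally, let $f$ be the indicator of $\Delta/\sqrt2\subset\mathbb R^b$, with $A=I$ and $a$ an interior point. Every convex combination of at most $b$ vertices lies on the boundary of the simplex, and so its distance from $a$ is bounded away from zero. ■

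The prices in all of our upper bounds are constructed from a dual solution and the sets (2.5). The theorems determine how small a successful bundle can be in the worst case, and so they bound from below the number of rounds of subproblem solutions. We do not claim that a coordinator who sees only the responses can find such a bundle in that many rounds.
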